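# Query-dependent ranking by distance and its minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Query-dependent ranking methods commonly serve a new query by pooling training queries according to their distances from it. This paper determines the best accuracy that such pooling can give. There are $n$ training queries in a fixed dimension $p\ge2$, each with $N$ judged documents. The query density and the conditional law of the documents have two bounded derivatives in the query, and the ideal ranking rules lie in a VC class. For procedures that see the training queries only through their Euclidean distances to the target, matching lower and upper bounds are proved for the excess mis-ranking error, uniformly over queries of density at least a small constant. The bounds match including logarithmic factors. Ignoring these factors, the rate is $(nN)^{-2/(p+4)}$ until $N$ reaches $n^{2/(p+2)}$. For very long lists it stalls at $n^{-2/(p+2)}$ if $p\ge5$ and at $n^{-4/(3p-1)}$ if $p\le4$, although $n^{-2/p}$ is attainable when directions are also used. For $p\le4$ and long lists, the optimal rate is attained by a soft midrange of the per-query errors. The weighted ranking SVM of Dai and Wang (2019) then misses it by a power of $n$ for every non-random, nonnegative weight function.

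**MSC 2020 subject classifications:** Primary 62F07, 62C20; secondary 62G20.

**Keywords and phrases:** Hellinger distance, local smoothing, midrange, minimax lower bound, ranking.

## 1. Introduction

In learning to rank, the training data consist of queries, each with a list of documents and their relevance scores. The best way to order documents changes with the query, and the queries met later are often new, so information has to be borrowed from similar queries. Geng et al. [7] train a ranker on the nearest neighbors of the target. Dai and Wang [4] allow general smoothing weights. For $n$ queries with $p$ features, they bound the excess mis-ranking error by $O_p(n^{-2/(9+3p)})$, uniformly over queries whose density is bounded below. This bound does not involve the list length $N$, and they give no lower bound.

Both methods, in their usual form, record how far each training query is from the target and discard its direction. In nonparametric regression with a fixed noise level and a smooth design, this is harmless at interior points. The drawback of local averaging found by Fan [6] then concerns the constant in the bias, and estimators based only on distances attain the optimal rate [2, 14].

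The closest earlier lower bound is due to Cattaneo, Titiunik and Yu [3], who formulate a minimax problem for distance-based estimators. They obtain the rate $n^{-1/4}$, up to logarithms, for a bivariate regression function along an irregular boundary. There the loss comes from the geometry of the boundary.

The contribution of this paper has three parts, all under the smoothness and complexity assumptions of Section 4. First, a lower bound is proved for every distance-based ranking procedure and every $N$. It shows a polynomial loss for long lists, even at interior queries where the query density is constant. Second, a distance-based procedure is constructed that attains this bound up to a constant. The resulting rate has a critical dimension, $p=5$. Third, for $p\le4$ and long lists, the formulation of [4] is shown to miss this rate for every non-random, nonnegative weight function, radial or not.

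The critical dimension arises as follows. A long list measures the risk of a rule at its own query almost exactly. At distance $r$ from the target, that risk is about $\mu+grU$. Here $\mu$ is the risk at the target, $g$ is a slope, and $U$ is one coordinate of the discarded direction. The density of $U$ is proportional to $(1-u^2)^{(p-3)/2}$, and its location family is regular, with finite Fisher information, only when $p>5$. In lower dimensions its endpoints are more informative than its mean.

Location problems with such endpoints are classical [10, 17], and estimators between the mean and the midrange are studied in [11]. These ideas are used below, as is the device of taking a median over blocks [13]. To my knowledge, their connection with distance-based smoothing and the resulting rates are new.

Section 2 defines the risk and the example behind the lower bounds. Section 3 describes the procedures, Section 4 states the theorems, and Section 5 compares the rates. Section 6 is a summary, and all proofs are in the Appendix.

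## 2. Ranking metrics

The observations $(Q_i,\mathbf Z_i)$, $i=1,\dots,n$, are independent and identically distributed. The query $Q_i\in\mathbb R^p$ has density $\phi_Q$. Given $Q_i=q$, the list $\mathbf Z_i$ consists of $N\ge2$ independent pairs $Z_{ij}=(D_{ij},Y_{ij})\in\mathbb R^b\times\mathbb R$, each a document and its relevance score. These pairs have density $\phi(z|q)$ with respect to a $\sigma$-finite measure.

A *rule* is a measurable map $f:\mathbb R^b\times\mathbb R^b\to\{-1,1\}$. A real-valued function is identified with the rule that equals $1$ exactly where the function is positive. As in [4], the mis-ranking error and its excess at $q$ are
$$
\mathrm{MRE}_q(f)=P\big((Y-Y')f(D,D')\le0\mid Q=q\big),\qquad
\Delta_q(f)=\mathrm{MRE}_q(f)-\mathrm{MRE}_q(f_q^*),
$$
where the ideal rule $f_q^*$ minimizes $\mathrm{MRE}_q$ over all rules.

The lower bounds need only two documents $d_0\ne d_1$. For a function $\theta:\mathbb R^p\to[-1/2,1/2]$, define the *two-document model* by
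$$
\phi(d_1,y|q)=\frac{1+\theta(q)\operatorname{sign}(y-1)}4,\qquad
\phi(d_0,y|q)=\frac{1-\theta(q)\operatorname{sign}(y-1)}4,\qquad 0\le y\le2. \tag{2.1}
$$
Write $\mathsf P_x$ for the law of a list at a query with $\theta(q)=x$. For finite measures, let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 1.** *In model (2.1), $\Delta_q(f)\ge|\theta(q)|/4$ whenever $f(d_1,d_0)\ne\operatorname{sign}\theta(q)$. Moreover, $H^2(\mathsf P_x,\mathsf P_{x'})\le\min\{2,N(x-x')^2\}$.*

## 3. Distance-based ranking

### 3.1. A general formulation

The estimator of [4] at a target $q_0$ minimizes
$$
\frac1n\sum_{i=1}^n\frac{\pi(Q_i,q_0)}{N(N-1)}\sum_{j\ne l}L\big(\operatorname{sign}(Y_{ij}-Y_{il})f(D_{ij},D_{il})\big)+\lambda\|f\|_{\mathcal H_K}^2 \tag{3.1}
$$
over the reproducing kernel Hilbert space $\mathcal H_K$ of a Gaussian kernel on document pairs. Here $L$ is a surrogate loss, and the weight $\pi(q,q_0)$ is typically a function of the Euclidean distance $\|q-q_0\|$.

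**Definition.** A procedure $q_0\mapsto\hat f_{q_0}$ is *distance-based* if each $\hat f_{q_0}$ is a measurable, possibly randomized, function of
$$
\big(\|Q_i-q_0\|,\ \mathbf Z_i\big),\qquad i=1,\dots,n.
$$
The function may depend on $q_0$, $n$ and $N$.

This covers (3.1) with any radial weight, loss and penalty. It also covers the bandwidth and truncation rules in the simulations of [4], and the online nearest neighbor method of [7].

### 3.2. A soft midrange procedure

The procedure has a bandwidth $h$ and two tuning constants, $C_0$ and $\tau$. It selects a rule from a given class $\mathcal F$. If $N>n^2$, keep only $n^2$ documents per list and reset $N=n^2$.

Split each list into $k=\lfloor N/2\rfloor$ disjoint pairs, and let $X_i=X_i(f)$ be the fraction of these pairs that $f$ mis-ranks. Round the distances to
$$r_i=h^2\big\lceil\|Q_i-q_0\|/h^2\big\rceil .$$
Divide the queries into $B=\lceil C_0\log n\rceil$ blocks of size $n_0=\lfloor n/B\rfloor$. Each block gives an estimate $\hat\mu(q_0,f)$ of $\mathrm{MRE}_{q_0}(f)$ as follows. Sums over $i$ run over the block, and $\hat\mu=0$ if no query contributes.

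*Case I: $p\ge6$ or $h\sqrt N\le1$.* Let $\hat\mu$ be the average of the $X_i$ with $r_i\le h$.

*Case II: $p\le5$ and $h\sqrt N>1$.* Let $U$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^p$, and put $\Lambda(x)=\mathbb Ee^{xU}$. Set
$$
\begin{aligned}
t_*&=\min(\sqrt N,h^{-2}), & \mathcal T&=\{t_*\}, && p\le4,\\
t_*&=\min(\sqrt N,h^{-3/2}), & \mathcal T&=\{2^j/h\le t_*:\ j=0,1,\dots\}, && p=5.
\end{aligned}
$$
With $I_i=I(h/2<r_i\le h)$, define
$$
S_\pm(t,g)=\frac1{n_0h^p}\sum_i\frac{I_i\,e^{\pm tX_i}}{\Lambda(tgr_i)} .
$$
Estimate the slope by the smallest $\hat g\in\{j/(t_*h):j=0,1,\dots\}$ for which $S_+(t_*,\hat g)S_-(t_*,\hat g)\le\tau$. Then let $\hat\mu$ be the root of the strictly decreasing function $u\mapsto\Psi(u,\hat g)$, where
$$
\Psi(u,g)=\sum_{t\in\mathcal T}t^{-1}\big\{e^{-tu}S_+(t,g)-e^{tu}S_-(t,g)\big\}. \tag{3.2}
$$
For $p\le4$ the root is $(2t_*)^{-1}\log(S_+/S_-)$, the midpoint of a soft maximum and a soft minimum.

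In both cases, $\hat f_{q_0}$ minimizes over $f\in\mathcal F$ the median of the $B$ block estimates. The procedure is distance-based.

## 4. Asymptotic ranking theory

Fix $p\ge2$ and constants $M,\eta>0$, and let $\mathcal Q_\eta=\{q:\phi_Q(q)\ge\eta\}$. Denote by $\mathcal P$ the set of distributions satisfying the following assumptions.

**Assumption A.** The density $\phi_Q$ is twice continuously differentiable, and it and its partial derivatives up to order two are bounded by $M$. The map $q\mapsto\phi(\cdot|q)$ is twice continuously differentiable into $L^1$, and its first and second partial derivatives have $L^1$ norm at most $M$.

**Assumption B.** For every $q$, an ideal rule $f_q^*$ belongs to a known class $\mathcal F$ of finite VC dimension $V$, subject to the usual measurability conditions.

Assumption A is the smoothness condition of [4] in the form used in their proofs, with absolute values inside the integrals and mixed derivatives included. Those proofs also use sign-valued ideal functions in a fixed ball of $\mathcal H_K$ that has finite sup-norm covering numbers. The signs of a $1/2$-net of that ball form a finite class, so Assumption B holds in their setting. Conversely, the ideal rules in (2.1) lie in a fixed ball of $\mathcal H_K$, because a Gaussian kernel interpolates any values on four points.

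Below, constants and the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p,M,\eta,V$. The same holds for the threshold implicit in "large $n$". In particular, all statements are uniform in $N\ge2$.

Let $\nu=n/\log n$. For $N\le\nu^{2/(p+2)}$, put $\varepsilon_{n,N}=(\nu N)^{-2/(p+4)}$. For larger $N$, put
$$
\varepsilon_{n,N}=
\begin{cases}
\max\big\{(\nu N^{(5-p)/4})^{-4/(p+9)},\ \nu^{-4/(3p-1)}\big\}, & p=2,3,4,\\[2pt]
\big[\nu\{1+\log\min(N\nu^{-2/7},\nu)\}\big]^{-2/7}, & p=5,\\[2pt]
\nu^{-2/(p+2)}, & p\ge6.
\end{cases} \tag{4.1}
$$
All these cases come from one function. Let $\kappa(x)=x^2$ for $0<x\le1$, and for $x>1$ let
$$
\kappa(x)=x^{(5-p)/2}\ \ (p\le4),\qquad \kappa(x)=1+\log x\ \ (p=5),\qquad \kappa(x)=1\ \ (p\ge6).
$$
It bounds the information in a list whose query has known distance and unknown direction.

**Lemma 2.** *Let $0<r\le h\le1$, $0\le\delta\le h^2$, $0<\gamma\le1/4$ and $\omega=\max(N^{-1/2},h^2)$. The mixtures $P_r^\pm=\mathbb E_U\,\mathsf P_{\gamma(rU\pm\delta)}$ satisfy*
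$$H^2(P_r^+,P_r^-)\lesssim h^4r^{-2}\kappa(r/\omega).$$

**Theorem 1.** *Suppose $\eta\le\eta_0(p,M)$, a positive constant. Suppose also that $\mathcal F$ can order two documents both ways: it contains rules $f_\pm$ with $f_\pm(d_1,d_0)=-f_\pm(d_0,d_1)=\pm1$. There is $c>0$ such that, for large $n$ and every distance-based procedure, some distribution in $\mathcal P$ satisfies*
$$
P\Big(\sup_{q_0\in\mathcal Q_\eta}\Delta_{q_0}(\hat f_{q_0})\ge c\,\varepsilon_{n,N}\Big)\ge\frac25 .
$$

**Theorem 2.** *There are constants $A,C_0,\tau,C$ such that, for large $n$ and every distribution in $\mathcal P$, the procedure of Section 3.2 with $h=A\varepsilon_{n,N}^{1/2}$ satisfies*
$$
P\Big(\sup_{q_0\in\mathcal Q_\eta}\Delta_{q_0}(\hat f_{q_0})\le C\varepsilon_{n,N}\Big)\ge1-\frac1n .
$$

Thus $\varepsilon_{n,N}$ is the minimax rate of distance-based ranking. For bounded $N$, the exponent $2/(9+3p)$ of [4] can be raised to $2/(p+4)$ and no further. For $p\ge6$, documents beyond the first $\nu^{2/(p+2)}$ in each list do not improve the rate.

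The next theorem concerns (3.1) itself and allows weights that are not radial.

**Theorem 3.** *Assume the conditions of Theorem 1. Fix $q_0$ and a non-random measurable weight $\pi(\cdot,q_0)\ge0$, which may depend on $n$ and $N$. Let $L$ be convex and differentiable at $0$ with $L'(0)<0$, as are the hinge and logistic losses. There is $c>0$ with the following property for large $n$. For some distribution in $\mathcal P$ with $q_0\in\mathcal Q_\eta$, with probability at least $c$, the minimizer of (3.1) satisfies, for every $\lambda>0$,*
$$
\Delta_{q_0}(\hat f_{q_0})\ge
\begin{cases}c\,(n\log n)^{-1/2},&p=2,\\ c\,n^{-2/(p+2)},&p\ge3.\end{cases}
$$

The condition on $L$ is the usual calibration condition for convex losses [1]. If $p\le4$ and $N$ exceeds $n^{2/(p+2)}$ by a power of $n$, this lower bound exceeds $\varepsilon_{n,N}$ by a power of $n$.

The last result is a benchmark for procedures that use directions. It adapts standard arguments for noisy and noiseless regression [12, 15].

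**Proposition 1.** *Let $\varepsilon^\circ_{n,N}=\max\{(\nu N)^{-2/(p+4)},\nu^{-2/p}\}$. There are nonnegative weights $\pi_i$, depending on $q_0,Q_1,\dots,Q_n$, with the following property. For large $n$ and every distribution in $\mathcal P$, a minimizer $\hat f_{q_0}$ of $\sum_i\pi_iX_i(f)$ over $\mathcal F$ satisfies $\sup_{q_0\in\mathcal Q_\eta}\Delta_{q_0}(\hat f_{q_0})\lesssim\varepsilon^\circ_{n,N}$ with probability at least $1-1/n$.*

## 5. Comparison of the rates

The rates $\varepsilon_{n,N}$ and $\varepsilon^\circ_{n,N}$ coincide for $N\le\nu^{2/(p+2)}$. Their ratio diverges when both $n$ and $N\nu^{-2/(p+2)}$ diverge. Table 1 collects the exponents.

*Table 1. The exponent $\alpha$ in the rate $n^{-\alpha}$, ignoring logarithms.*

| | $p=2$ | $p=3$ | $p=4$ | $p=5$ | $p=6$ |
|---|---|---|---|---|---|
| Bound of [4] | 2/15 | 1/9 | 2/21 | 1/12 | 2/27 |
| Distance-based, bounded $N$ (exact) | 1/3 | 2/7 | 1/4 | 2/9 | 1/5 |
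| (3.1) with non-random weights, any $N$ (at most) | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |
| Distance-based, $N\ge n^2$ (exact) | 4/5 | 1/2 | 4/11 | 2/7 | 1/4 |
| Using directions, $N\ge n^2$ (at least) | 1 | 2/3 | 1/2 | 2/5 | 1/3 |

The threshold on $N$ can be small. The full Yahoo! data described in [4] have $n=19{,}944$ queries, $p=6$ query features and about 24 documents per query, while $\nu^{1/4}\approx7$. This comparison ignores constants and is only an indication of scale.

## 6. Summary

Under Assumptions A and B, pooling by Euclidean distance has minimax rate $\varepsilon_{n,N}$. For long lists, the unknown direction of a query contributes more noise than the sampling of its documents. In dimensions two to four, a soft midrange removes part of this noise. In dimension five it gains only a logarithmic factor, and in higher dimensions no distance-based procedure improves on the rate of local averaging.

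The optimal procedure uses the constants of the class and is not claimed to be computationally efficient. Theorem 1 does not cover methods that use distances between training queries, such as choosing a bandwidth by cross-validation over other targets. It does cover (3.1) with nonnegative radial weights and the losses of Theorem 3, however $\lambda$ is tuned. The reason is that the fitted rule in (2.1) does not depend on $\lambda$, as the proof of Theorem 3 shows.

## Appendix: technical proofs

**Preliminaries.** Three standard facts are used.

(F1) On finite measures, $H^2$ is jointly convex, homogeneous and subadditive, and Markov kernels do not increase it. For probability measures, $H^2(P^{\otimes m},P'^{\otimes m})\le mH^2(P,P')$ and
$$\int\min(dP^{\otimes m},dP'^{\otimes m})\ge\tfrac12\{1-H^2(P,P')/2\}^{2m};$$
see [16, Section 2.4].

(F2) Let $\xi_1,\dots,\xi_m$ be independent, and let a class of sets $E$ have at most $s$ traces on any $m$ points. Then
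$$P\Big(\sup_E\Big|\frac1m\sum_j\{I(\xi_j\in E)-P(\xi_j\in E)\}\Big|>x\Big)\le8se^{-mx^2/32}.$$
This is [5, Theorem 12.5], whose symmetrization proof needs only independence. For VC dimension $V$, one has $s\le(m+1)^V$.

(F3) A $U$-statistic of order two in $N$ observations, with kernel bounded by one, has fourth central moment $O(N^{-2})$ [9]. Its variance is at least $4/N$ times the variance of the first projection of its kernel [8].

For $0<h\le1$, define
$$G(h)=h^{p+2}\kappa\big(\min(h\sqrt N,1/h)\big).$$
The function $\kappa$ is nondecreasing and $\kappa(x)/x^2$ is nonincreasing. Hence
$$
G(h)/h^p\ \text{is nondecreasing},\qquad h^{p+4}\le G(h)\le h^p. \tag{A.1}
$$
Let $h_*$ solve $\nu G(h_*)=1$. Then $n^{-1/2}\le h_*\le\nu^{-1/(p+4)}$.

Moreover, $h_*^2\asymp\varepsilon_{n,N}$. If $N\le\nu^{2/(p+2)}$, the solution is $h_*=(\nu N)^{-1/(p+4)}$. Otherwise the argument of $\kappa$ at $h_*$ exceeds one, and solving gives (4.1) exactly for $p\ne5$. For $p=5$, write $h_*=(\nu\kappa_*)^{-1/7}$ with $\kappa_*\ge1$. Then
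$$
\Big|\kappa_*-1-\min\big\{\tfrac12\log(N\nu^{-2/7}),\tfrac17\log\nu\big\}\Big|\le\tfrac17\log\kappa_*\le\tfrac17\kappa_*,
$$
which gives (4.1) up to constants.

**Proof of Lemma 1.** Each document has probability $1/2$, and
$$\mathbb E\{\operatorname{sign}(Y-Y')\mid D=d_1,D'=d_0,Q=q\}=\theta(q).$$
A pair of identical documents is mis-ranked with probability $1/2$. Therefore
$$\mathrm{MRE}_q(f)=\tfrac12-\tfrac18\theta(q)\{f(d_1,d_0)-f(d_0,d_1)\},$$
which proves the first claim. For a single document, the squared Hellinger distance is $\frac12\sum_\pm(\sqrt{1\pm x}-\sqrt{1\pm x'})^2\le(x-x')^2$. The second claim follows from (F1). □

**Proof of Lemma 2.** By Lemma 1, for every $u\in[-1,1]$,
$$
H^2(\mathsf P_{\gamma(ru+\delta)},\mathsf P_{\gamma(ru-\delta)})\lesssim\min(1,Nh^4)=h^4/\omega^2. \tag{A.2}
$$
If $r\le4\omega$, the lemma follows by convexity.

Otherwise put $s=\omega/r<1/4$, and let $\rho(u)\propto(1-u^2)^{(p-3)/2}$ be the density of $U$. Let $\zeta(u)$ equal $0$ when $1-|u|\le s$, equal $1$ when $1-|u|\ge2s$, and be linear in between. Split both mixtures according to $\rho=\rho(1-\zeta^2)+\rho\zeta^2$. By subadditivity, the two parts can be bounded separately.

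The first part has mass $O(s^{(p-1)/2})$. By (A.2), its contribution is at most a constant times
$$s^{(p-1)/2}h^4/\omega^2=h^4r^{-2}s^{(p-5)/2}\le h^4r^{-2}\kappa(1/s).$$

For the second part, let $w=\zeta\sqrt\rho$, extended by zero. The two measures are $\int\mathsf P_{\gamma rv}\,w^2(v\mp\delta/r)\,dv$, which are images under the same Markov kernel. Their contribution is at most
$$
\int\{w(v-\delta/r)-w(v+\delta/r)\}^2dv\le\frac{4\delta^2}{r^2}\int(w')^2\lesssim\frac{h^4}{r^2}\int_s^1x^{(p-7)/2}dx\lesssim\frac{h^4}{r^2}\kappa(1/s).
$$
Here $|w'(u)|\lesssim(1-|u|)^{(p-7)/4}$ was used. □

**Proof of Theorem 1.**

*Step 1: construction.* By dilating a fixed density, choose a smooth, radial, compactly supported $\phi_Q$ that satisfies Assumption A and equals a constant $\eta_0>0$ on the unit ball. Let $\chi$ be smooth, compactly supported and equal to one on the support of $\phi_Q$. Let $\psi$ be smooth, radial and supported in the unit ball, with $0\le\psi\le\psi(0)=1$.

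Take $h=c_1h_*$, where $c_1\le1$ is chosen below. Put $J=\lfloor1/(4h)\rfloor$ and $q_j=(0,3jh,0,\dots,0)$ for $j=1,\dots,J$. For large $n$, one has $J\ge n^{1/(p+5)}$, and the balls of radius $h$ about the $q_j$ are disjoint subsets of the unit ball. For $\sigma\in\{-1,1\}^J$, use (2.1) with
$$
\theta_\sigma(q)=\gamma\Big\{q^{(1)}\chi(q)+h^2\sum_{j=1}^J\sigma_j\psi\big((q-q_j)/h\big)\Big\}.
$$
The expression in braces and its first two derivatives are bounded uniformly in $h$ and $\sigma$. For a small constant $\gamma\le1/4$, all these distributions therefore belong to $\mathcal P$. By Lemma 1,
$$
\hat f_{q_j}(d_1,d_0)\ne\sigma_j\quad\Longrightarrow\quad\Delta_{q_j}(\hat f_{q_j})\ge\gamma h^2/4. \tag{A.3}
$$

*Step 2: information in one ball.* Suppose a query falls in ball $j$. Its distance $r$ to $q_j$ has density $pr^{p-1}/h^p$. Given $r$, its list has law $P_r^{\sigma_j}$, with a shift $\delta\in[0,h^2]$ that depends only on $r$.

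Let $H_0^2$ be the squared Hellinger distance between the two joint laws of $r$ and the list. Since $x^{p-3}\kappa(x)$ is nondecreasing for $p\ge2$, Lemma 2 gives
$$
H_0^2\lesssim h^{4-p}\int_0^hr^{p-3}\kappa(r/\omega)\,dr\le h^2\kappa(h/\omega)=G(h)/h^p .
$$
Also $h^2\kappa(1/h)\to0$, so $H_0^2\le1$ for large $n$.

*Step 3: many balls.* Give $\sigma$ the uniform prior. Condition on which ball, if any, contains each query; this allocation is independent of $\sigma$. Let $n_j$ be the number of queries in ball $j$. By Markov's inequality, with probability at least $0.99$, at least $J/2$ balls have $n_j\le200\,\mathbb En_j\lesssim nh^p$. Fix such an allocation.

Let $O_j$ consist of the lists in ball $j$ and the distances of their queries to $q_j$. Let $p_j^\pm$ be its densities given $\sigma_j=\pm1$. For at least $J/2$ balls, (F1) and (A.1) give
$$
\alpha_j:=\int\min(p_j^+,p_j^-)\ge\tfrac12e^{-2n_jH_0^2}\ge\tfrac12e^{-CnG(h)}\ge\tfrac12n^{-Cc_1^p}.
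$$
Choose $c_1$ with $Cc_1^p<1/(p+5)$, so that $\sum_j\alpha_j\to\infty$.

Using independent coins, mark ball $j$ with probability $\min(p_j^+,p_j^-)(O_j)/p_j^{\sigma_j}(O_j)$. The marks are independent and have probabilities $\alpha_j$, so some ball is marked with probability $1-o(1)$.

On the event that ball $j$ is marked, $(\sigma_j,O_j)$ has subdensity $\frac12\min(p_j^+,p_j^-)$, which does not depend on $\sigma_j$. Hence, given that $j$ is the first marked ball, $\sigma_j$ is uniform and independent of the pair formed by $O_j$ and all data outside ball $j$.

The input of a distance-based procedure at $q_j$ is a function of that pair. So the event on the left of (A.3) has conditional probability $1/2$. Overall, it occurs for some $j$ with probability at least $0.495-o(1)\ge2/5$. The same bound then holds for some fixed $\sigma$. Since $h^2\asymp\varepsilon_{n,N}$, the theorem follows. □

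**Proof of Theorem 2.** Replacing $N$ by $\min(N,n^2)$ does not change $\varepsilon_{n,N}$, so assume $N\le n^2$. Put $\Gamma=n_0G(h)$. For any fixed $C_0$, (A.1) shows that $\Gamma$ exceeds any prescribed constant once $A$ is large enough. Also $h\ge n^{-1/2}$ and $h\to0$.

Steps 1–4 show that, for one block, each $q_0\in\mathcal Q_\eta$ and each $f$,
$$
P\big(|\hat\mu(q_0,f)-\mathrm{MRE}_{q_0}(f)|>C_1h^2\big)\le1/8, \tag{A.4}
$$
provided $\Gamma$ is large enough. Write $m(q)=\mathrm{MRE}_q(f)$, $\mu=m(q_0)$ and $g_0=\|\nabla m(q_0)\|$. The function $m$ is a bounded quadratic form in $\phi(\cdot|q)\in L^1$, so its first two derivatives are $O(1)$ uniformly in $f$. Given $Q_i=q$, the variable $kX_i$ is binomial with parameters $k$ and $m(q)$. The index $i$ is dropped for a generic query.

*Step 1: Case I.* The event $r\le h$ has probability of order $h^p$. Taylor's formula and the symmetry of the ball give
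$$
\mathbb E\,I(r\le h)(X-\mu)=O(h^{p+2}),\qquad \mathbb E\,I(r\le h)(X-\mu)^2\lesssim h^p(h^2+N^{-1}).
$$
Apply Chebyshev's inequality to the numerator and denominator of $\hat\mu-\mu$, noting that $n_0h^p\ge\Gamma$. With probability at least $7/8$,
$$|\hat\mu-\mu|\lesssim h^2+\{(h^2+N^{-1})/(n_0h^p)\}^{1/2}.$$
In Case I, $G(h)\asymp h^{p+4}/(h^2+N^{-1})$, which proves (A.4).

*Step 2: exponential moments in Case II.* Cumulants of Bernoulli laws are uniformly bounded, so for all real $t$,
$$\log\mathbb E(e^{tX}\mid Q=q)=tm(q)+\frac{t^2m(q)(1-m(q))}{2k}+O(|t|^3/k^2).$$
Let $1/h\le t\le2t_*$ and $\|q-q_0\|\le h$. Since $t\le2\sqrt N$ and $N^{-1/2}<h$, each of $t^2h/k$, $t^3/k^2$ and $h$ is $O(th^2)$. Also $th^2\le2$. Therefore
$$
\phi_Q(q)\,\mathbb E(e^{\pm t(X-\mu)}\mid Q=q)=c_t\exp\{\pm t\nabla m(q_0)^T(q-q_0)+O(th^2)\},
$$
where $c_t=\phi_Q(q_0)e^{t^2\mu(1-\mu)/(2k)}\asymp1$.

Integrate this over spheres about $q_0$. As $\log\Lambda$ is 1-Lipschitz, rounding the radius costs another factor $e^{O(th^2)}$. For any nonnegative function $w$ of the rounded distance, it follows that
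$$
\mathbb E\big[I\,w(r)e^{\pm t(X-\mu)}\big]=c_te^{O(th^2)}\int_{\{h/2<r\le h\}}w(r)\Lambda(tg_0r)\,dq . \tag{A.5}
$$
The domain of integration has volume of order $h^p$. Only the $O(\cdot)$ term depends on the sign.

Put $a=(p-1)/2$. The form of the density of $U$ gives $\Lambda(x)\asymp e^x(1+x)^{-a}$ for $x\ge0$. Consequently, for $x,y\ge0$,
$$
\frac{\Lambda(x+y)}{\Lambda(x)\Lambda(y)}\lesssim\{1+\min(x,y)\}^a,\qquad
\frac{\Lambda(x)}{\Lambda(x+y)}\lesssim e^{-y}(1+y)^a. \tag{A.6}
$$

*Step 3: the slope.* First observe that
$$G(h)\le h^p(t_*h)^{-a}. \tag{A.7}$$
For $p\le4$, this follows from $G(h)=h^p(t_*h)^{-a}(t_*h^2)^2$. For $p=5$, the right side is at least $h^6$, and $h^6\ge h^7\{1+\log(1/h)\}\ge G(h)$.

Let $\tilde S_\pm(g)=e^{\mp t_*\mu}S_\pm(t_*,g)$. The product $\tilde S_+\tilde S_-=S_+S_-$ is nonincreasing in $g$. Let $g_1$ be the largest grid point not exceeding $g_0$, so that $\Lambda(t_*g_1r)\asymp\Lambda(t_*g_0r)$ for $r\le h$. By (A.5)–(A.7),
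$$\mathbb E\tilde S_\pm(g_1)\asymp1,\qquad \operatorname{Var}\tilde S_\pm(g_1)\lesssim(t_*h)^a/(n_0h^p)\le1/\Gamma .$$
For a small constant $\tau$ and large $\Gamma$, the product at $g_1$ exceeds $\tau$ with probability at least $0.99$. In that case $\hat g>g_0$.

For $g=g_0+y/(t_*h)$ with $y\ge0$, (A.5) and (A.6) give $\mathbb E\tilde S_\pm(g)\lesssim e^{-y/2}(1+y)^a$. Take a grid point with $y\in[C_2-1,C_2]$, where $C_2$ is a large constant. By Markov's inequality, the product there is at most $\tau$ with probability at least $0.99$.

Thus, with probability at least $0.98$, $\hat g$ lies in the set $\mathcal G_0$ of grid points in $[g_0,g_0+C_2/(t_*h)]$. This set is non-random and has at most $C_2+1$ elements.

*Step 4: the root.* Fix $g\in\mathcal G_0$. For $t\in\mathcal T$ and $r\le h$, one has $\Lambda(tgr)\asymp\Lambda(tg_0r)$. By (A.5), there are numbers $b_t\asymp1$ and a constant $C_3$ such that, for both signs,
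$$b_te^{-C_3th^2}\le\mathbb E\,e^{\mp t\mu}S_\pm(t,g)\le b_te^{C_3th^2}.$$
At $u_\pm=\mu\pm(C_3+1)h^2$, this yields
$$
\mp\,\mathbb E\Psi(u_\pm,g)\ge\sum_{t\in\mathcal T}t^{-1}b_t\big(e^{th^2}-e^{-th^2}\big)\gtrsim|\mathcal T|h^2 .
$$
To bound the variance, treat the positive and negative terms of (3.2) separately and expand the squares. Applying (A.5) at $t+t'$, and then (A.6), gives
$$
\operatorname{Var}\Psi(u_\pm,g)\lesssim\frac1{n_0h^p}\sum_{t,t'\in\mathcal T}\frac{\{h\min(t,t')\}^a}{tt'} .
$$
For $p\le4$, the right side equals $h^4/\Gamma$. For $p=5$, the double sum is
$$h^2\sum_{t,t'}\frac{\min(t,t')}{\max(t,t')}\le3h^2|\mathcal T|,$$
and $G(h)\asymp h^7|\mathcal T|$. In both cases the variance is $O(|\mathcal T|^2h^4/\Gamma)$.

By Chebyshev's inequality, $\Psi(u_-,g)>0>\Psi(u_+,g)$ for all $g\in\mathcal G_0$, except with probability $O(1/\Gamma)$. Together with Step 3, this proves (A.4).

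*Step 5: uniformity.* Let $\mathcal N$ be a maximal $n^{-3}$-separated subset of $\mathcal Q_\eta$. The balls of radius $n^{-3}/2$ about its points are disjoint, and $\phi_Q\ge\eta/2$ on them. Hence $|\mathcal N|\lesssim n^{3p}$.

Call a block *unstable* at $q'\in\mathcal N$ if it has a query whose distance to $q'$ is at most $2h$ and within $n^{-3}$ of a multiple of $h^2$. This has probability $O(n_0h^{-1}n^{-3})=o(1)$. In a stable block, $\hat\mu(q_0,f)=\hat\mu(q',f)$ for all $f$ and all $q_0$ within $n^{-3}$ of $q'$.

Take $q'\in\mathcal N$, $f\in\mathcal F$ and $u\in h^2\mathbb Z\cap[0,1]$ with $|u-\mathrm{MRE}_{q'}(f)|\le h^2$. Consider the event that a block is unstable at $q'$ or has $|\hat\mu(q',f)-u|>(C_1+1)h^2$. By (A.4), each such event has probability at most $1/4$.

The estimates depend on $f$ only through its values on the sampled pairs. On any $B$ blocks, these events therefore have at most
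$$|\mathcal N|(n+1)(nN+1)^V\le n^{C'}$$
traces, where $C'$ depends only on $p$ and $V$. Apply (F2) with $x=1/5$ and $C_0=800(C'+2)$. With probability at least $1-1/n$, every one of the events occurs in fewer than half of the blocks.

The median estimate is then within $O(h^2)$ of $\mathrm{MRE}_{q_0}(f)$, simultaneously for all $q_0\in\mathcal Q_\eta$ and $f\in\mathcal F$. Since $f_{q_0}^*\in\mathcal F$, minimizing it gives $\Delta_{q_0}(\hat f_{q_0})\lesssim h^2$. □

**Proof of Theorem 3.** Translate so that $q_0=0$, and take $\phi_Q,\chi,\psi,\gamma$ as in the proof of Theorem 1, decreasing $\gamma$ if necessary. Consider the $2p$ two-document models with
$$\theta(q)=\gamma\{e^Tq\,\chi(q)+h^2\psi(q/h)\},$$
where $e$ is a signed coordinate vector. Set $h^2=c_2n^{-2/(p+2)}$ if $p\ge3$ and $h^2=c_2(n\log n)^{-1/2}$ if $p=2$, with $c_2$ small. By Lemma 1, it suffices to show that $\hat f_0(d_1,d_0)\le0$ with probability bounded below in one of these models.

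*Step 1: the fitted sign.* The objective (3.1) is strictly convex and invariant under $f(d,d')\mapsto-f(d',d)$. Its minimizer is therefore antisymmetric. Among antisymmetric functions with $f(d_1,d_0)=v$, the smallest squared norm is $c_Kv^2$ for some $c_K>0$.

So the fitted value $v$ minimizes $w_+L(v)+w_-L(-v)+\lambda c_Kv^2$ for certain $w_\pm\ge0$. Writing $\pi_i=\pi(Q_i,0)$, these satisfy $w_+-w_-=n^{-1}\sum_i\pi_i\bar U_i$, where
$$
\bar U_i=\frac1{N(N-1)}\sum_{j\ne l}\operatorname{sign}(Y_{ij}-Y_{il})\{I(D_{ij}=d_1)-I(D_{il}=d_1)\}.
$$
The derivative at $v=0$ is $(w_+-w_-)L'(0)$. Hence $v$ has the sign of $\sum_i\pi_i\bar U_i$ for every $\lambda>0$. Since $\mathbb E(\bar U_i\mid Q_i)=\theta(Q_i)/2$,
$$
\sum_i\pi_i\bar U_i=\frac\gamma2(e^TT+W)+\Xi,\qquad T=\sum_i\pi_iQ_i,\qquad W=h^2\sum_i\pi_i\psi(Q_i/h),
$$
where, given the queries, $\Xi$ is a sum of independent centered terms.

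*Step 2: the document noise.* Condition on the queries. The first projection of the kernel of $\bar U_i$ at $(d_1,y)$ is $P(Y<y\mid D=d_0)-1/2$. This has slope at least $1/4$ on $[0,2]$, and the density (2.1) is at least $1/8$. The projection therefore has variance bounded below.

By (F3), $\mathbb E\Xi^4\lesssim(\mathbb E\Xi^2)^2$. If some $\pi_i>0$, the Cauchy–Schwarz and Hölder inequalities give
$$
P(\Xi<0)\ge\frac{(\mathbb E|\Xi|)^2}{4\,\mathbb E\Xi^2}\ge\frac{(\mathbb E\Xi^2)^2}{4\,\mathbb E\Xi^4}\gtrsim1 .
$$
If all $\pi_i=0$, then $v=0$.

If $\|T\|\ge\sqrt p\,W$, then $e^TT+W\le0$ for one of the $2p$ vectors $e$. The law of the queries does not depend on $e$. It remains to show that $P(\|T\|\ge\sqrt p\,W)\ge1/40$.

*Step 3: the query noise.* Let $R^2=\sum_i\pi_i^2\|Q_i\|^2$. By the Cauchy–Schwarz inequality,
$$W^2\le R^2h^4\sum_{i:\|Q_i\|\le h}\|Q_i\|^{-2}.$$
For $p\ge3$, the last sum has mean $O(nh^{p-2})$. For $p=2$, its terms with $\|Q_i\|\ge1/n$ have total mean $O(n\log n)$, and with probability $1-O(1/n)$ there are no other terms. For any constant $\beta>0$, a small enough $c_2$ therefore gives $W\le\beta R$ with probability at least $0.9$.

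Let primes denote an independent copy of the queries, and let $\vartheta_i$ be the angle between $Q_i$ and $Q_i'$. Then
$$\Omega^2:=\sum_i\|\pi_iQ_i-\pi_i'Q_i'\|^2\ge\sum_i\pi_i^2\|Q_i\|^2\sin^2\vartheta_i .$$
Because $\phi_Q$ is radial, there is a constant $s_0>0$ with $P(\sin\vartheta_i<s_0\mid Q_1,\dots,Q_n)\le1/20$. By Markov's inequality, such indices carry at most half of $R^2$ with probability at least $0.9$. In that case $\Omega\ge s_0R/2$.

The same two bounds hold for the primed copy. So the event $W+W'\le4\beta\Omega/s_0$ has probability at least $0.6$. This event is unchanged by swapping any $Q_i$ with $Q_i'$.

Given the unordered pairs $\{Q_i,Q_i'\}$, the difference $T-T'$ is a sum of fixed vectors with independent random signs. Its norm has second moment $\Omega^2$ and fourth moment at most $3\Omega^4$. By the Paley–Zygmund inequality, $\|T-T'\|\ge\Omega/\sqrt2$ with conditional probability at least $1/12$.

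Take $\beta=s_0/(4\sqrt{2p})$. Then $\|T\|+\|T'\|\ge\sqrt p\,(W+W')$ with probability at least $1/20$. The required bound follows by symmetry. □

**Proof of Proposition 1.** Again assume $N\le n^2$, which leaves $\varepsilon^\circ_{n,N}$ unchanged. Partition $\mathbb R^p$ into cubes of side $h=A(\varepsilon^\circ_{n,N})^{1/2}$. For $q_0$, consider the $2^p$ translates of its cube by $2hs$, $s\in\{-1,1\}^p$.

As $q_0$ ranges over $\mathcal Q_\eta$, every such cube has probability at least $\eta h^p/2$, so there are $O(n)$ of them. Since $nh^p\ge A^p\log n$, Chernoff's bound shows that for large $A$ they all contain at least $\eta nh^p/4$ queries, with probability at least $1-1/(2n)$.

Condition on such queries and apply (F2) to the disjoint document pairs in each cube. With probability at least $1-1/(2n)$, every cube average of $X_i(f)-\mathrm{MRE}_{Q_i}(f)$ is, uniformly in $f\in\mathcal F$,
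$$O\big(\{\log n/(nh^pN)\}^{1/2}\big)=O(h^2).$$

The centroids of the queries in the $2^p$ cubes lie one in each open orthant about $q_0$. No hyperplane separates them from $q_0$, so $q_0$ is a convex combination of them. Divide each coefficient equally among the queries of its cube. The resulting weights satisfy $\sum_i\pi_i=1$ and $\sum_i\pi_i(Q_i-q_0)=0$. By Taylor's formula, $\sum_i\pi_iX_i(f)=\mathrm{MRE}_{q_0}(f)+O(h^2)$ uniformly in $q_0$ and $f$. Minimizing over $\mathcal F$ completes the proof. □
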